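# A Square-Root Threshold for Isolating Epistemic Uncertainty in Exact-Score Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta et al. (2026) measure the epistemic uncertainty of a diffusion sample by freezing the sampling noise and taking a covariance over the parameter posterior. We determine how concentrated the posterior must be, in the worst case, for this covariance to be small. Our setting is the continuous-time DDPM sampler with exact scores and data in the unit ball of $\mathbb R^d$. For any two targets at squared Hellinger distance $h$, same-seed outputs have mean squared distance at most $250\,h^{2/(\sqrt d+3)}$. Conversely, for large $d$ we construct a one-parameter exponential family with a posterior of width $\exp(-\sqrt d/\operatorname{polylog}d)$ whose expected fixed-seed variance is a $1-o(1)$ fraction of the total variance. The threshold for the logarithm of the inverse posterior width is therefore $\sqrt d$, up to logarithmic factors.

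## 1 Introduction

A generated sample varies for two reasons: the sampler is random (aleatoric uncertainty), and the model is not known exactly (epistemic uncertainty). Gupta et al. (2026) propose to separate the two by holding the seed fixed while the parameters vary. Their estimator, FLARE, approximates the resulting covariance by a recursion that is linear in the posterior covariance. Their justification appeals to posterior concentration and to stability of the reverse trajectory.

One could improve FLARE by using more parameters, restoring its omitted cross terms, or removing the linearization. The end point of all such improvements is the exact fixed-seed covariance. In this work, we ask whether that quantity separates the two kinds of uncertainty. We show that in the worst case it does so only for extremely concentrated posteriors.

**Contributions.** For the continuous-time exact-score sampler and data in the unit ball, we prove the following.

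- **A universal upper bound.** The mean squared distance between same-seed outputs is bounded by a constant times $h^{2/(\sqrt d+3)}$, where $h$ is the squared Hellinger distance between the targets. No regularity is assumed (Theorem 1).
- **A matching example.** For large $d$, a one-parameter model with posterior width $\exp(-\sqrt d/\operatorname{polylog}d)$ has almost all of its variance classified as epistemic (Theorem 2). Here $d$ is the ambient dimension.
- **A limit on improving FLARE.** In this example FLARE is far from the covariance it is meant to estimate. An accurate estimate would instead report essentially the aleatoric variance (Section 3.3).

### 1.1 Preliminaries on Diffusion Models

Put $t=\bar\alpha/(1-\bar\alpha)$ and $y=\sqrt{\bar\alpha}\,x/(1-\bar\alpha)$. In these coordinates, the DDPM update (Ho et al., 2020) with the exact denoiser for a target $\mu$ is the Euler scheme for

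$$dY_t=m_t\,dt+dB_t,\qquad Y_0=0,\qquad p_t(dx)\propto e^{\langle Y_t,x\rangle-t\|x\|^2/2}\mu(dx). \tag{1}$$

Here $m_t$ and $\Sigma_t$ denote the mean and covariance of $p_t$. The Brownian motion $B$ is the *seed*, and the output is $X_\mu=\lim_{t\to\infty}Y_t/t$.

This process is stochastic localization (Eldan, 2013; Montanari, 2023). We use the following standard facts; see Alberts et al. (2025, Sections 2–3).

- $Y$ has the law of $(tX+W_t)_{t\ge0}$, where $X\sim\mu$ and $W$ is an independent Brownian motion.
- Given the seed up to time $t$, the output has law $p_t$.
- $dp_t(x)=p_t(x)\langle x-m_t,dB_t\rangle$.
- $\Sigma_t$ has drift $-\Sigma_t^2$, and $\mathbb E\operatorname{tr}\Sigma_t\le d/t$.

### 1.2 Formalizing the Separation Problem

Let $(\mu_\theta)$ be a family of targets, and let $\theta,\theta'$ be independent posterior draws. The epistemic covariance of Gupta et al. is $\Sigma^{\rm ep}(B)=\operatorname{Cov}_\theta(X_{\mu_\theta}\mid B)$, so

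$$\mathbb E\operatorname{tr}\Sigma^{\rm ep}=\tfrac12\,\mathbb E\|X_{\mu_\theta}-X_{\mu_{\theta'}}\|^2. \tag{2}$$

This is at most the total variance of the output, which is at most $1$. Our example belongs to the simplest class of models:

$$\mu_\theta(dx)\propto e^{\theta\langle\zeta,x\rangle}\mu(dx),\qquad\|\zeta\|\le1,\qquad\theta\sim\mathcal N(0,\sigma^2). \tag{3}$$

Write $h(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. The log-partition function in (3) has second derivative at most $1$, so $h(\mu_\theta,\mu_{\theta'})\le(\theta-\theta')^2/8$. For small $\sigma$, the data distribution is thus known almost exactly.

## 2 Related Work

BayesDiff (Kou et al., 2024) and FLARE propagate a Laplace posterior through the sampler. Saavedra-Ruiz et al. (2026) show that omitting state–weight covariances makes the propagated variance collapse as the grid is refined. Their corrected recursion has a bound that is exponential in the Lipschitz constant of the drift. We study the exact covariance that these methods approximate.

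The closest earlier work is Alberts et al. (2025), who prove that the same-seed distance for (1) induces the Wasserstein topology on measures supported in a common compact set. Klartag and Lehec (2025) use a related coupling. For the probability flow ODE, Chewi et al. (2025, 2026) prove quantitative stability when one target is regular. Holtzman et al. (2026) study same-noise convergence in one dimension. Optimal transport maps have a dimension-free Hölder exponent (Delalande and Mérigot, 2023). We are not aware of a published determination of the dimension dependence for (1).

The construction draws on the random energy model (Derrida, 1981), the cavity method (Talagrand, 2011), and soft covering (Wyner, 1975). Its growth mechanism resembles resonance counting in Anderson localization (Abou-Chacra et al., 1973).

## 3 Construction

### 3.1 A Weakly Coupled Block Code

Let $P$ be a large integer and $A$ a large absolute integer constant. Set

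$$\Lambda=\lceil\log^2P\rceil,\quad L=\Lambda^A,\quad \ell=L^{30},\quad \lambda=\ell^{-0.9},\quad\gamma=\ell^{-100},$$
$$K=\ell P,\quad M=\lceil e^{P/2}\rceil,\quad T=P/10^4.$$

There are $K$ *blocks*, each with $M$ *labels* and its own $4P/\gamma^2$ coordinates. Give each label $a$ a unit vector $c_a$ supported on its block, with $|\langle c_a,c_b\rangle|\le\gamma$ for $a\ne b$. Normalized random sign vectors satisfy this by Hoeffding's inequality. A configuration $w=(w_1,\dots,w_K)$ selects one label per block and is encoded as $X(w)=\sum_kc_{w_k}$.

Draw a uniform configuration and call its labels *true*. Given it, draw the following independently.

- Each label receives a mark $u_a\in[0,P]$. The mark is uniform if $a$ is true, and has density proportional to $e^{-u}$ otherwise.
- Each pair of labels in different blocks receives an edge weight $g_{ab}$. It is $\mathcal N(\lambda,1)$ if both labels are true, and $\mathcal N(0,1)$ otherwise. Within a block, put $g_{ab}=0$.

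The target $\mu$ is the conditional law of $X(w)$ given $(u,g)$:

$$\mu(w)\propto\exp\Big(\sum_ku_{w_k}+\lambda\sum_{k<j}g_{w_kw_j}\Big). \tag{4}$$

Let $a_0$ be the label whose indicator has the largest variance under $\mu$. Define $\mu_\theta$ by the tilt in (3) with $\zeta=c_{a_0}$. We rescale to the unit ball at the end.

### 3.2 Propagation through the Denoising Steps

The following picture is for intuition only. At any time, about $\ell$ blocks are close to committing to a label. A perturbation in one of them passes to all the others with strength $\lambda$, which multiplies its $\ell_1$ mass by $\lambda\ell\gg1$. This mass is nearly a martingale, but it must vanish once those blocks commit. It can do so only through a large fluctuation, and that requires the perturbation to grow. Since $\lambda^2\ell\ll1$, the blocks do not commit in an avalanche, so the process repeats $P/\operatorname{polylog}P$ times.

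The final example consists of polylogarithmically many copies of (4) and a long random tag. The tag has a negligible effect until time $T$, but it makes distinct outputs nearly orthogonal. The total dimension is $P^2\operatorname{polylog}P$.

### 3.3 Relation to FLARE

For a model (3) in the unit ball, the parameter Jacobian of the exact noise predictor at step $i$ is $J_i=-\sqrt{t_i}\,\Sigma_{t_i}\zeta$. On an $n$-step schedule, FLARE's unrolled formula therefore has trace at most

$$\sigma^2\sum_{i=1}^n\Big(\frac{\beta_i}{1-\bar\alpha_i}\Big)^2=\sigma^2\Big(1+\sum_{i=2}^n(1-t_i/t_{i-1})^2\Big).$$

On geometric grids between $1/n$ and $n$, this bound tends to $\sigma^2$. In Theorem 2, $\sigma$ can be exponentially small while the continuous-time covariance has expected trace $1-o(1)$. Closing this gap would not restore the intended interpretation, because all plausible models have essentially the same output distribution.

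## 4 Theory

We state the results here and give the proofs in the appendix.

### 4.1 A Universal Stability Bound

> **Theorem 1.** For any probability measures $\mu,\nu$ on the unit ball of $\mathbb R^d$, the samplers (1) with a common seed satisfy
> $$\mathbb E\|X_\mu-X_\nu\|^2\le250\,h(\mu,\nu)^{2/(\sqrt d+3)}.$$

By (2) and Jensen's inequality, every model (3) in the unit ball satisfies

$$\mathbb E\operatorname{tr}\Sigma^{\rm ep}\le125\,\sigma^{4/(\sqrt d+3)}.$$

This tends to zero whenever $\log(1/\sigma)/\sqrt d\to\infty$.

### 4.2 A Matching Lower Bound

> **Theorem 2.** There is an absolute constant $C$ such that, for all sufficiently large $d$ and every $\sigma\ge\exp(-\sqrt d/\log^Cd)$, some model (3) with finite support on the unit sphere of $\mathbb R^d$ satisfies
> $$\mathbb E\operatorname{tr}\Sigma^{\rm ep}\ge1-\frac1{\log d}$$
> under the sampler (1).

Consequently, the exponent in Theorem 1 is optimal up to logarithmic factors, even if a polynomial prefactor is allowed. Indeed, a bound $d^kh^\alpha$ with $0<\alpha\le1$ would give $1\le d^k\sigma^{2\alpha}$, which forces $\alpha\le k\log^{C+1}(d)/\sqrt d$.

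The main step toward Theorem 2 is the following.

> **Proposition 1.** Let $P$ be large, $|\theta|,|\theta'|\le e^{-\Lambda}$, and $|\theta-\theta'|\ge2^{-T/(3L)}$. In the model of Section 3.1, the posteriors of the two same-seed samplers satisfy
> $$\mathbb E\,h(p_T^\theta,p_T^{\theta'})\ge\tfrac12\ell^{-32},$$
> where the expectation is over $(u,g)$ and the seed.

## 5 Conclusion and Limitations

Freezing the seed does not by itself remove aleatoric variance. The reverse process can amplify a statistically invisible parameter change until the outputs are nearly uncorrelated. In the worst case, this persists down to posterior width $\exp(-\tilde\Theta(\sqrt d))$ and no further.

**Limitations.** The theorems concern exact scores and continuous time. They do not cover a prescribed number of steps or deterministic samplers. The constant $C$ is large, so the example is asymptotic. We do not claim that trained networks behave this way.

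## Appendix A: Proof of Theorem 1

Let $p_t,q_t$ be the two posteriors, with means $m_t,m_t'$ and covariances $\Sigma_t,\Sigma_t'$. Put $h_t=h(p_t,q_t)$, and assume $h_0>0$. Itô's formula applied to $\sqrt{p_tq_t}$ gives

$$dh_t=\tfrac18(1-h_t)\|m_t-m_t'\|^2dt+d(\text{martingale}). \tag{5}$$

Write $m-m'=\int(x-\frac{m+m'}2)(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Project onto the direction of $m-m'$ and apply Cauchy–Schwarz to obtain

$$(1-2h)\|m-m'\|^2\le4h(\|\Sigma\|+\|\Sigma'\|). \tag{6}$$

Let $I_t=\int_0^t\|\Sigma_s\|ds$ and $I_t'=\int_0^t\|\Sigma'_s\|ds$. The function $\psi(h)=he^{-2h}$ is concave on $[0,1]$, with derivative $(1-2h)e^{-2h}$. By (5) and (6), $\psi(h_t)e^{-(I_t+I_t')/2}$ is a supermartingale.

The quadratic form $x_1\sum_ix_i$ has largest eigenvalue $(1+\sqrt d)/2$. Hence $\operatorname{tr}\Sigma^2\ge\kappa\|\Sigma\|\operatorname{tr}\Sigma$ with $\kappa=2/(\sqrt d+1)$. It follows that $e^{\kappa I_t}\operatorname{tr}\Sigma_t$ and $e^{\kappa I'_t}\operatorname{tr}\Sigma'_t$ are supermartingales.

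Let $\tau$ be the minimum of $t$ and the first time that $\max(I,I')$ equals $z$. Optional stopping gives

$$\mathbb Eh_\tau\le e^{2+z}h_0,\qquad\mathbb E\min(\operatorname{tr}\Sigma_\tau,\operatorname{tr}\Sigma'_\tau)\le2e^{-\kappa z}+d/t.$$

Since $q\le2p+2(\sqrt p-\sqrt q)^2$, we have $\int\|x-m\|^2dq\le2\operatorname{tr}\Sigma+16h$. Given the seed up to $\tau$, the outputs have laws $p_\tau$ and $q_\tau$. By symmetry, their conditional mean squared distance is at most $6\min(\operatorname{tr}\Sigma_\tau,\operatorname{tr}\Sigma'_\tau)+32h_\tau$.

Letting $t\to\infty$ gives the bound $12e^{-\kappa z}+32e^{2+z}h_0$. Take $e^z=h_0^{-1/(1+\kappa)}$ and note that $\kappa/(1+\kappa)=2/(\sqrt d+3)$. ∎

## Appendix B: Proof of Proposition 1

**Conventions.** We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le\Lambda^Cy$ for an absolute constant $C$ independent of $A$. The constant $A$ is fixed last, so the positive powers of $\ell$ below dominate these factors.

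*Negligible* means smaller than every inverse power of $P$. An event holds *w.o.p.* if its complement has negligible probability. All estimates are uniform in their indices, so polynomial union bounds are allowed. We use two consequences of Markov's inequality.

- If an event holds w.o.p., then w.o.p. its complement has negligible conditional probability given any specified $\sigma$-field.
- If a statement holds w.o.p. at each time, then w.o.p. it holds at all integer times and outside a set of times of negligible measure. We say it holds at *typical times*.

We work on the probability space of Section 3.1, with true configuration $w$ and $Y_t=tX(w)+W_t$. Let $\mathcal F_t$ be generated by $u,g,Y_{\le t}$. Then $p_t$ is the law of $w$ given $\mathcal F_t$, and $B$ is the innovation Brownian motion. Let $\xi_a$ indicate that $a$ is true, so that $X=\sum_a\xi_ac_a$.

### B.1 A Product Reference Law

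Initially all blocks are *open*. We hold rounds $-\Lambda,\dots,0$ at time zero, and round $i$ at time $i$ for $i\ge1$. Each open block carries the probability vector

$$r_a\propto e^{u_a+l_a},\qquad l_a=\langle c_a,Y_t\rangle+\lambda\sum_{b\text{ revealed}}g_{ab}.$$

In each round, all open blocks with $\max_ar_a\ge1-e^{-\Lambda}$ are closed, and their true labels are revealed.

Let $\mathcal G_t$ be generated by $u$, $Y_{\le t}$, the record of revelations through time $t$, and the edges incident to revealed labels. By Bayes' rule, the labels of open blocks are independent given $\mathcal G_t$, with laws $r$. Given also the labels, edges between open blocks retain their original law.

W.o.p. every revealed label is the maximizer in its block. The procedure therefore agrees w.o.p. with an $\mathcal F$-adapted one, which we use inside stochastic integrals.

We need the following terms.

- A label in an open block is *heavy* if $r_a\ge\ell^{-40}$, and *light* otherwise. The heavy set is $H=H(t)$.
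- A heavy label is *crowded* if its block has another heavy label.
- A configuration on a set of open blocks is *regular* if $\#\{k:r_{w_k}\ge e^{-x}\}\le\ell_1(1+x)$ for all $x\ge0$. Here $\ell_1=\Lambda^C\ell$ for a suitable absolute $C$.

Put $\bar v_a=r_a(1-r_a)$. Let $\mathcal A_s$ be the set of labels in blocks open at time $s$ with $r_a(s)\ge e^{-L^2}$.

**Lemma 1.** Let $s\ge0$ be an integer and $s\le t\le\min(s+4L,T)$. The following hold w.o.p. at time $t$.

(a) The true configuration is regular. For all $x\ge0$,
$$\sum_{r_a\ge e^{-x}}r_a\lesssim\ell(1+x),\qquad\sum_ar_a^2\lesssim\ell,\qquad\sum_{a\text{ light}}r_a^2\lesssim\ell^{-39},\qquad|H|\lesssim\ell^{41}.$$

(b) There are $\tilde O(1)$ crowded labels.

(c) $H\subset\mathcal A_s$, and $\sum_{a\in H}\bar v_a^2=\ell^{(s)}+\tilde O(\sqrt\ell)$, where $\ell^{(s)}\in[\ell/10,3\ell]$ does not depend on $t$.

*Proof.* Fix a record of revelations. A *test block* is a single block that receives its edges to the recorded labels at the recorded rounds. Let $\mathcal S$ be the event that it has not yet met the closing criterion. Given the record, the open blocks are independent test blocks conditioned on $\mathcal S$.

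*Uniform log-odds.* In a test block with true label $a$, the log-odds of $r_a$ equal

$$u_a+\Xi,\qquad\Xi=l_a-\log\sum_{b\ne a}e^{u_b+l_b},$$

and $\Xi$ is independent of $u_a$. Since $t\le P/10^4$ and $\lambda^2K=o(P)$, Gaussian tails give $\max_b|l_b|\le P/20$ w.o.p. Markov's inequality gives $M-1\le\sum_{b\ne a}e^{u_b}\le Me^{P/20}$ w.o.p. Thus $\Xi\in[-0.7P,-0.3P]$ w.o.p.

Given $\Xi$, the log-odds always have density at most $1/P$. On the event just described, the density equals $1/P$ throughout $[-0.3P,0.3P]$.

The probability that a false label meets the closing criterion is at most $e^{-\Lambda}$ per round. A block with $u_a\le P/4$ therefore stays open w.o.p. Hence $\Pr(\mathcal S)\ge1/5$, and w.o.p. at least $K/5$ blocks stay open.

*Closing rate.* Suppose at most one unit of time passes and $n$ labels are revealed. By Jensen's inequality, the true log-odds rise by at most

$$\sum_{b\ne a}\frac{r_b}{1-r_a}(\Delta l_a-\Delta l_b).$$

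Given the past and the truth, this is Gaussian with mean and variance $O(1+\lambda^2n)$. It is therefore $\tilde O(1+\lambda^2n)$ w.o.p.

If $n_i$ blocks close in round $i$, the density bound shows that each open block closes in the next round with probability $\tilde O((1+\lambda^2n_i)/P)$. Chernoff's bound gives $n_{i+1}\lesssim\ell+\ell^{-0.8}n_i$. After the preliminary rounds, we thus have $n_i\lesssim\ell$ for all $i\ge0$.

*Part (a).* True log-odds in open blocks are now bounded above by $\tilde O(1)$. The density bound and Chernoff's bound, applied at integers $x\le P$, give regularity. Larger $x$ are trivial because $K=\ell P$. Taking conditional expectations given $\mathcal G_t$ gives the first displayed inequality. Summing over level sets gives the others.

*Part (b).* In a test block, condition on all $l_b$ and put $\varsigma=\sum_{b\ne a}e^{l_b}$, which is at least $e^{0.4P}$ w.o.p. The sum $\sum_{b\ne a}e^{u_b+l_b}\mathbf1\{u_b\le P/10\}$ has mean at least $\varsigma P/10$ and variance at most $2e^{3P/20}\varsigma$. It therefore exceeds $\varsigma P/20$ w.o.p.

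A heavy false label must then have $e^{u_b+l_b}\ge\varsigma\sqrt P/20$. These events are independent of each other and of $u_a$, and their probabilities sum to at most $40/\sqrt P$. So w.o.p. each block has at most $\Lambda+1$ heavy labels.

If a block has two heavy labels, then one of its heavy labels is true with conditional probability at least $\ell^{-40}$. In that case the true log-odds are $\tilde O(1)$ in absolute value. The probability of two heavy labels is thus $\tilde O(\ell^{40}P^{-3/2})$. Chernoff's bound over the $K$ blocks proves (b).

*Part (c).* True log-odds rise by $\tilde O(L)$ between $s$ and $t$, so w.o.p. $H\setminus\mathcal A_s$ contains no true label. If this set is nonempty, it contains a true label with conditional probability at least $\ell^{-40}$. Hence it is empty w.o.p.

In a test block, up to negligible terms,

$$\mathbb E\sum_b\bar v_b^2=\mathbb E[r_a(1-r_a)^2]=\frac1P\int_0^1(1-r)\,dr=\frac1{2P}.$$

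The contribution of $\mathcal S^c$ is at most $2e^{-\Lambda}$, because $\sum_b\bar v_b^2$ is bounded by the supermartingale $1-\sum_br_b^2$. With $K_t$ open blocks, Bernstein's inequality gives

$$\sum_a\bar v_a^2=\frac{K_t}{2P\Pr(\mathcal S)}+\tilde O(\sqrt\ell).$$

The first term changes by $\tilde O(\ell/P)$ per round. Define $\ell^{(s)}$ as its value at time $s$, and discard light labels using (a). ∎

### B.2 The Posterior Covariance

Fix $t\le T$ and condition on $\mathcal G_t$. For a vector-valued function $\Phi$ on one open block, put $[\Phi]^2=\sum_ar_a^2\|\Phi(a)\|^2$.

**Lemma 2.** Let $\Phi,\Psi$ be $\mathcal G_t$-measurable functions on distinct open blocks, centered under $r$ and bounded by $2$. W.o.p., up to negligible additive errors,

$$\|\mathbb E_{p_t}\Phi\|\lesssim\ell^{-0.4}[\Phi],\qquad\|\operatorname{Cov}_{p_t}(\Phi,\Psi)\|_F\lesssim\lambda[\Phi][\Psi],$$
$$\Big\|\operatorname{Cov}_{p_t}(\Phi,\Psi)-\lambda\sum_{a,b}r_ar_bg_{ab}\,\Phi(a)\otimes\Psi(b)\Big\|_F\lesssim\ell^{-1.3}[\Phi][\Psi].$$

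*Proof.* Put $e_{ab}=e^{\lambda g_{ab}-\lambda^2/2}$. For a set $U$ of open blocks, the posterior given $\mathcal G_t$ and the edges inside $U$ is

$$\nu_U=r\mathcal L/Z,\qquad\mathcal L(w)=\prod_{k<j\in U}e_{w_kw_j}.$$

When $U$ contains all open blocks, $\nu_U$ together with the revealed labels is w.o.p. within negligible total variation of $p_t$. Let $\mathbb E_0$ denote expectation with independent standard Gaussian edges. The actual edge law has density $Z$ with respect to this null law. In particular, $Z\ge e^{-\Lambda}$ w.o.p.

*Overlaps.* Let $O$ count the blocks where configurations $w,w'$ agree. If $w$ is regular, the $i$-th largest $r_{w_k}$ is at most $e^{1-i/\ell_1}$. So $\sum_k\sqrt{r_{w_k}}\le4\ell_1$, and a product of $n$ distinct terms of this sum is at most $e^{n/2-n^2/(4\ell_1)}$. Since $\lambda^2\ell_1\le1/2$,

$$e^{\lambda^2n^2/2}\,r\{w':O=n\}\le e^{n/2}\frac{(4\ell_1)^n}{n!}\le e^{-3n}\qquad(n\ge\ell_2:=400\ell_1). \tag{7}$$

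Also, $\mathbb E_0\mathcal L(w)\mathcal L(w')=e^{\lambda^2\binom O2}$. Hence

$$\mathbb E\big[\nu_U^{\otimes2}(w\text{ regular},\,O=n);\ Z\ge e^{-\Lambda}\big]\le e^{\Lambda-3n}.$$

Let $\hat\nu_U$ be $\nu_U$ conditioned on regularity, which w.o.p. is a negligible change. By Markov's inequality, w.o.p.

$$\hat\nu_U^{\otimes2}(O=n)\le2e^{-n}\quad\text{for all }n\ge\ell_2. \tag{8}$$

*Removing two blocks.* Let $k,j\in U$ be the blocks of $\Phi,\Psi$. Condition on the edges inside $U'=U\setminus\{k,j\}$, and write $\hat\nu=\hat\nu_{U'}$. Define

$$e_a(w)=\prod_{i\in U'}e_{aw_i},\qquad S_\Phi(w)=\sum_ar_a\Phi(a)e_a(w),$$
$$Z[\Phi,\Psi]=\sum_{a,b}r_ar_be_{ab}\,\hat\nu(e_ae_b)\,\Phi(a)\otimes\Psi(b).$$

Here we also allow either function to be the constant $1$. The ratio $Z[\Phi,\Psi]/Z[1,1]$ is the expectation of $\Phi\otimes\Psi$ under $\nu_U$ conditioned on regularity in $U'$. Decompose

$$Z[\Phi,\Psi]=\hat\nu(S_\Phi)\otimes\hat\nu(S_\Psi)+D_1+D_2+D_3,$$

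where $D_1$ is the linear term in the statement, $D_2=\operatorname{Cov}_{\hat\nu}(S_\Phi,S_\Psi)$, and

$$D_3=\sum_{a,b}r_ar_b\big((e_{ab}-1)\hat\nu(e_ae_b)-\lambda g_{ab}\big)\Phi(a)\otimes\Psi(b).$$

Write $\langle\cdot\rangle$ for averages under $\hat\nu^{\otimes2}$. Let $\mathcal K$ be the kernel $e^{\lambda^2O}$ centered in both arguments. Independence of the edges gives

$$\begin{aligned}
\mathbb E_0\|\hat\nu(S_\Phi)-\mathbb E_r\Phi\|^2&=[\Phi]^2\langle e^{\lambda^2O}-1\rangle,\\
\mathbb E_0\|D_1\|_F^2&=[\Phi]^2[\Psi]^2\lambda^2,\\
\mathbb E_0\|D_2\|_F^2&=[\Phi]^2[\Psi]^2\langle\mathcal K^2\rangle,\\
\mathbb E_0\|D_3\|_F^2&=[\Phi]^2[\Psi]^2\big((e^{\lambda^2}-1)\langle e^{2\lambda^2O}\rangle-\lambda^2\big).
\end{aligned}$$

The doubly centered kernel $O$ has $L^2$ norm $f:=\|\operatorname{Cov}_{\hat\nu}(\xi)\|_F$. By (8), the square roots of the four factors following the brackets are, up to $\tilde O(1)$, at most

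$$\lambda\sqrt\ell,\qquad\lambda,\qquad\lambda^2f+\lambda^4\ell^2,\qquad\lambda^2\sqrt\ell. \tag{9}$$

We now upgrade these bounds to w.o.p. bounds. Gaussian hypercontractivity (Nelson, 1973) states that the Ornstein–Uhlenbeck operator with correlation $\Lambda^{-1/2}$ contracts $L^2$ into $L^{\Lambda+1}$. By positivity, this also holds for vector-valued functions. With $\hat\nu$ fixed, each of our four expressions is the image under this operator of the same expression with $\lambda\sqrt\Lambda$ in place of $\lambda$. So (9) holds in $L^{\Lambda+1}$, and hence w.o.p. under the null law.

Given regularity in $U'$, the actual law of the remaining edges has density $Z[1,1]$, whose null second moment is at most $2$. Cauchy–Schwarz transfers the bounds to the actual law.

This proves the estimate for the mean. The covariance equals

$$\frac{Z[1,1]Z[\Phi,\Psi]-Z[\Phi,1]\otimes Z[1,\Psi]}{Z[1,1]^2}.$$

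In the numerator, the terms containing no $D_i$ cancel exactly. Since $f\lesssim\ell$ by (8), expanding the other terms gives

$$\|\operatorname{Cov}_{\nu_U}(\Phi,\Psi)-D_1\|_F\lesssim\lambda^2(\sqrt\ell+f)[\Phi][\Psi]. \tag{10}$$

*Two passes.* First let $U$ omit two of the open blocks. Apply (10), with $f\lesssim\ell$, to centered indicator vectors. Their values of $[\Phi]^2$ sum to $\tilde O(\ell)$. So the between-block part of $\operatorname{Cov}_{\nu_U}(\xi)$ has Frobenius norm $\tilde O(\lambda^2\ell^2)\le\sqrt\ell$. The within-block part has squared Frobenius norm at most the mean overlap, which is $\tilde O(\ell)$.

Now let $U$ contain all open blocks. The first pass gives $f\lesssim\sqrt\ell$, and (10) proves the lemma. ∎

Put $\pi_a=\mathbb E_{p_t}\xi_a$ and $v_a=\pi_a(1-\pi_a)$. On the heavy set, define

$$\Gamma=\operatorname{Cov}_{p_t}(\xi_H),\qquad Q=\operatorname{Cov}_r(\xi_H),\qquad G=(g_{ab})_{a,b\in H}.$$

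Let $F$ be the between-block part of $\Gamma$. Let $C_H$ have columns $c_a$ for $a\in H$, so that $C_H^\top C_H=I+\tilde O(\ell^{-59})$.

**Lemma 3.** At each $t\le T$, the following hold w.o.p., up to negligible additive errors.

(a) $|\pi_a-r_a|\lesssim\ell^{-0.4}\bar v_a$ for heavy $a$, and $\pi_a\lesssim\ell^{-20}$ for light $a$.

(b) $|F_{ab}|\lesssim\lambda\bar v_a\bar v_b$, $\ \|F\|+\|\Gamma-Q\|\lesssim\ell^{-0.3}$, and
$$|F_{ab}-\lambda(QGQ)_{ab}|\lesssim\ell^{-1.3}\bar v_a\bar v_b+\ell^{-20}r_ar_b.$$

(c) $\|\operatorname{Cov}_{p_t}(X-C_H\xi_H)\|\lesssim\ell^{-20}$ and $\|\Sigma_t\|\le2/3$. For all unit vectors $e$, $\sum_{a\text{ light}}\pi_a\langle e,c_a\rangle^2\lesssim\ell^{-20}$.

(d) For all unit vectors $e$, $\|\langle e,X-m_t\rangle\|_{L^4(p_t)}\lesssim\ell^2$.

*Proof.* (a) Apply Lemma 2 to $\xi_a-r_a$, for which $[\Phi]^2\le2\bar v_a^2$. Then apply it to the centered vector of light indicators in a block, for which $[\Phi]^2\le4\ell^{-40}$.

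(b) Lemma 2 gives the entrywise bounds, except that its linear term includes edges at light labels. Given the truth, those edges contribute a Gaussian with mean and standard deviation $O(\ell^{-20}r_ar_b)$. The entrywise remainder therefore has Frobenius norm $\tilde O(\ell^{-0.3})$.

For symmetric $n\times n$ matrices $A_i$ and independent standard Gaussians $\eta_i$, Tropp (2012) proves

$$\Pr\Big(\big\|\textstyle\sum_i\eta_iA_i\big\|\ge x\Big)\le2n\exp\Big(-x^2\big/\big(2\|\textstyle\sum_iA_i^2\|\big)\Big).$$

Given the truth, $QGQ$ is such a series with $\|\sum_iA_i^2\|\le2\|Q\|_F^2\lesssim\ell$, plus a mean of norm $\tilde O(\lambda\ell)$. Thus $\|\lambda QGQ\|\lesssim\ell^{-0.4}$. Part (a) controls the within-block part of $\Gamma-Q$.

(c) In one block, the matrix $(\sqrt{\pi_a\pi_b}\langle c_a,c_b\rangle)_{a,b\text{ light}}$ has norm at most $\max\pi_a+\gamma$. This gives the last claim and bounds the diagonal blocks of $\operatorname{Cov}(X-C_H\xi_H)$.

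For the other blocks, apply Lemma 2 to the centered functions $c_a\mathbf1\{a\text{ light}\}$. Their values of $[\Phi]^2$ sum to $\tilde O(\ell^{-39})$ by Lemma 1(a). The bound on $\Sigma_t$ now follows from $\|Q\|\le1/2$.

(d) Call a label *visible* if $r_a\ge e^{-\ell}$. Let $\mathcal L_0$ keep only the factors of $\mathcal L$ between visible labels. On the open blocks, put $\bar X=X-\mathbb E_rX$. For $n\in\{0,4\}$, define

$$E_n=\mathbb E_r\big[\mathbf1_{\rm regular}(\mathcal L-\mathcal L_0)\bar X^{\otimes n}\big].$$

Only pairs of configurations sharing an invisible label contribute to $\mathbb E_0\|E_n\|_F^2$. By (7),

$$\mathbb E_0\|E_n\|_F^2\le(4K)^4\big(Ke^{-\ell+\lambda^2\ell_2^2}+2e^{-3\ell_2}\big)\le e^{-\ell/2}.$$

Similarly, $\mathbb E_r[\mathbf1_{\rm regular}\mathcal L]$ has null second moment at most $e^{\ell/8}$. Markov's inequality and Cauchy–Schwarz give $\|E_n\|_F\le e^{-\ell/8}$ w.o.p. under the actual law.

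The measure $\nu_0\propto r\mathcal L_0$ is the posterior given only edges between visible labels. So w.o.p. it gives irregular configurations negligible mass. Since $Z\ge e^{-\Lambda}$, the fourth moment tensors of $\bar X$ under $p_t$ and $\nu_0$ differ negligibly.

Under $\nu_0$, condition on the set of selected visible labels, which has size $\tilde O(\ell^2)$ outside negligible probability. The remaining blocks are then independent. The conditional mean of $\bar X$ has norm $\tilde O(\ell^2)$, because the visible labels have total $r$-mass $\tilde O(\ell^2)$. By Hoeffding's inequality, the centered fourth moment in any unit direction is $O(1)$. ∎

### B.3 Growth in One Window

Let $\delta(t)$ be an adapted $C^1$ path with nondecreasing norm, $\|\dot\delta\|\le K\|\delta\|$, and $\|\delta(0)\|\ge e^{-P}$.

**Lemma 4.** Fix an integer $0\le s\le T-4L$ and put $R=\|\delta(s+4L)\|$. W.o.p. the following implication holds. If $R\le1$ and

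$$\|\dot\delta-\Sigma_t\delta\|\le\ell^{-10}\|\delta\|\quad\text{at typical times in }[s,s+4L], \tag{11}$$

then

$$\|\delta(s+2L)\|-\|\delta(s+L)\|\lesssim\ell^{-1/120}R.$$

If in addition $s=0$ and $\delta(0)$ is supported on one block, the same bound holds for $\|\delta(2L)\|-\|\delta(0)\|$.

*Proof.* Write $\mathcal A=\mathcal A_s$ and define

$$\varphi_b=\langle\delta,c_b\rangle,\qquad y_b=v_b\varphi_b,\qquad z_b=\operatorname{Cov}_{p_t}(X,\xi_b).$$

Then $d\pi_b=\langle z_b,dB\rangle$. For coefficients $\varepsilon\in[-1,1]^{\mathcal A}$ known at the starting time, the sum $N=\sum_b\varepsilon_by_b$ satisfies

$$dN=\sum_b\varepsilon_b\big(v_b\dot\varphi_b-\|z_b\|^2\varphi_b\big)dt+\Big\langle\sum_b\varepsilon_b(1-2\pi_b)\varphi_bz_b,\,dB\Big\rangle.$$

Both coefficients are always at most $\operatorname{poly}(P)R$, so atypical times can be ignored.

*Step 1: drift and noise.* Labels in closed blocks contribute negligibly. By regularity, $\mathcal A$ contains at most $\ell^2$ true labels outside negligible posterior probability. Lemma 3(c) and Cauchy–Schwarz give, for unit $e$,

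$$\sum_{b\in\mathcal A\setminus H}v_b|\langle e,c_b\rangle|\lesssim\ell^{-9},\qquad\operatorname{Var}_{p_t}\Big(\sum_{b\in\mathcal A\setminus H}\varepsilon_b(1-2\pi_b)\varphi_b\xi_b\Big)\lesssim\ell^{-18}R^2.$$

Since $\|z_b\|^2\le v_b$, labels outside $H$ contribute at most $R$ to $N$, to its drift, and to its noise coefficient.

On $H$, Lemma 3(c) and (11) give

$$\|\dot\varphi_H-\Gamma\varphi_H\|\lesssim\ell^{-10}R,\qquad\|z_b\|^2=(\Gamma^2)_{bb}+\tilde O(\ell^{-10}v_b).$$

The terms $v_b^2\varphi_b$ in the drift cancel. Off-diagonal entries within blocks contribute $\tilde O(R)$ by Lemma 1(b). Also $\sum_b(F^2)_{bb}|\varphi_b|\lesssim\lambda^2\ell^{3/2}R\le R$. Therefore

$$dN=\Big(\sum_{b\in H}\varepsilon_bv_b(F\varphi_H)_b+\tilde O(R)\Big)dt+d\mathcal M,\qquad\frac{d\langle\mathcal M\rangle}{dt}\lesssim R^2. \tag{12}$$

We bound $\mathcal M$ using $\Pr(\sup|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le V)\le2e^{-x^2/(2V)}$. A union bound over $O(P)$ dyadic values accounts for the randomness of $R$.

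Finally, $\|z_b\|\ge\langle z_b,c_b\rangle\ge(1-\gamma)v_b$. So $\sqrt{v_b}$ has drift $-\|z_b\|^2/(8v_b^{3/2})\le-\sqrt{v_b}/9$. It follows that for each $t$, w.o.p.,

$$\sum_{b\in H(t)}v_b(t+\Lambda)\ \text{ is negligible.} \tag{13}$$

*Step 2: the velocity is nearly sparse.* At a time $t\le s+4L-\Lambda$, choose $\varepsilon_b=\operatorname{sign}y_b(t)$ on the $j$ largest entries of $y_H(t)$ in absolute value. The drift in (12) is $\tilde O\big((1+\ell^{-0.3}\sqrt{\min(j,\ell)})R\big)$. Integrating over $[t,t+\Lambda]$ and using (13) gives the same bound for the sum of the absolute values of these entries.

Take $j=|H|$, and then $j=\min(\ell^{0.6},|H|)$. Let $y^{\rm top}$ keep the entries selected in the second case. At typical times,

$$\|y_H\|_1\lesssim\ell^{0.2}R,\qquad\|y^{\rm top}\|_1\lesssim R.$$

The remaining entries are $\tilde O(\ell^{-0.6}R)$ each, so their Euclidean norm is $\tilde O(\ell^{-0.2}R)$. By Lemma 3, $\dot\delta=C_H(\Gamma-F)\varphi_H+\tilde O(\ell^{-0.3}R)$. The vector $(\Gamma-F)\varphi_H$ differs from $y_H$ only at crowded labels. Hence

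$$\dot\delta=\sum_{a\in\mathcal A}\chi_a(t)c_a+\tilde O(\ell^{-0.2}R),\qquad\|\chi(t)\|_1\lesssim R. \tag{14}$$

The same bounds give $\|Q\varphi_H\|_1+\sum_{a\in H}\bar v_a|\varphi_a|\lesssim\ell^{0.2}R$.

*Step 3: the other labels record each coordinate's motion.* For $a\in\mathcal A$, take $\varepsilon_b=\operatorname{sign}(g_{ab})\mathbf1\{b\in\mathcal B\}$. Here either $\mathcal B=\mathcal A$, or $\mathcal B=H(n)$ for an integer $n\in[s,t]$.

In (12), drop crowded $b$, replace $v_b$ by $\bar v_b$, and replace $F$ by $\lambda QGQ$. By Lemma 3 and Step 2, the total error is $\tilde O(\ell^{-0.1}R)$. The drift becomes

$$\lambda\sum_{a'\in H}V_{aa'}(Q\varphi_H)_{a'}+\tilde O(R),\qquad V_{aa'}=\sum_{\substack{b\in\mathcal B\cap H\\ \text{not crowded}}}\operatorname{sign}(g_{ab})\,\bar v_b^2\,g_{ba'}.$$

Condition on $\mathcal G_t$ and the truth. For $a'\ne a$, condition also on the edges at $a$. Then $V_{aa'}$ is Gaussian with mean $\tilde O(\lambda\ell)$ and variance $\tilde O(\ell)$. For $a'=a$, it is a weighted sum of independent absolute values of Gaussians. Since $|\mathcal A|\le Ke^{L^2}$, a union bound gives

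$$V_{aa'}=c_0\ell_{\mathcal B}(t)\mathbf1\{a=a'\}+\tilde O(L\sqrt\ell),\qquad\ell_{\mathcal B}(t)=\sum_{b\in\mathcal B\cap H}\bar v_b^2,\quad c_0=\sqrt{2/\pi}.$$

These errors add $\tilde O(L\ell^{-0.2}R)\le R$ to the drift. Moreover, $(Q\varphi_H)_a\mathbf1\{a\in H\}=\dot\varphi_a+\tilde O(\ell^{-0.3}R)$. Thus, for all $a\in\mathcal A$ simultaneously,

$$dN=\big(c_0\lambda\ell_{\mathcal B}(t)\dot\varphi_a+\tilde O(R)\big)dt+d\mathcal M,\qquad\sup|\mathcal M|\lesssim L^{3/2}R. \tag{15}$$

Write $N_a$ for the sum with $\mathcal B=\mathcal A$. At an integer $n\le s+3L$, apply (15) with $\mathcal B=H(n)$ and use (13). This gives

$$|N_a(n)|\lesssim L^{3/2}R+\lambda\ell\int_n^{n+\Lambda}|\dot\varphi_a|\,dt.$$

Next apply (15) with $\mathcal B=\mathcal A$, for which $\ell_{\mathcal B}$ is nearly constant by Lemma 1(c). For integers $s\le t_0<t_1\le s+3L$, we obtain

$$|\varphi_a(t_1)-\varphi_a(t_0)|\lesssim L^{3/2}\ell^{-0.1}R+\sum_{i=0}^1\int_{t_i}^{t_i+\Lambda}|\dot\varphi_a|\,dt. \tag{16}$$

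If $t_0=0$ and $\delta(0)$ lies in one block, then $|N_a(0)|\le R$ directly. In that case the integral at $t_0$ can be omitted.

*Step 4: choosing the endpoints.* We have $\|\Sigma_t\delta\|^2\le\delta^\top\Sigma_t\delta$. Integrating $\frac d{dt}\|\delta\|^2$ and using (11) gives $\int_s^{s+4L}\|\dot\delta\|^2=O(R^2)$. So there are integers $t_0\in[s,s+L]$ and $t_1\in[s+2L,s+3L]$ with

$$\int_{t_i}^{t_i+\Lambda}\|\dot\delta\|\,dt\lesssim L^{-1/2}R.$$

For the last assertion of the lemma, take $t_0=0$ instead.

Let $\Delta=\delta(t_1)-\delta(t_0)$ and $\bar\chi=\int_{t_0}^{t_1}\chi\,dt$. By (14),

$$\Delta=\sum_a\bar\chi_ac_a+\tilde O(L\ell^{-0.2}R),\qquad\|\bar\chi\|_1\lesssim LR.$$

Changing signs in $\sum_a\bar\chi_ac_a$ changes its squared norm by at most $2\gamma\|\bar\chi\|_1^2$. Since $\|\Delta\|\le2R$, it follows that $\sum_a|\bar\chi_a||\dot\varphi_a|\le3R\|\dot\delta\|$. Take the inner product of the last display with $\Delta$ and use (16):

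$$\|\Delta\|^2\lesssim\big(L^{5/2}\ell^{-0.1}+L^{-1/2}+L\ell^{-0.2}\big)R^2\lesssim\ell^{-1/60}R^2.$$

Monotonicity of $\|\delta\|$ completes the proof. ∎

### B.4 Iterating the Growth

All atoms of $\mu$ have the same norm. So the drift in (1) is $m(Y_t)$, where $m(y)$ is the mean of the exponential tilt of $\mu$ by $y$. The map $m$ is monotone and $K$-Lipschitz. Define

$$\delta=(Y^{\theta'}+\theta'\zeta)-(Y^\theta+\theta\zeta),\qquad\dot\delta=m(Y^\theta+\theta\zeta+\delta)-m(Y^\theta+\theta\zeta).$$

This is an adapted function of $Y^\theta$ that satisfies the standing assumptions of Section B.3.

The laws of $Y^\theta$ and $Y^{\theta'}$ have densities negligibly close to $1$ with respect to that of $Y^0$. Tilting a posterior by $\theta\zeta$ or $\theta'\zeta$ is also a negligible change. We may therefore apply Lemma 4 along $Y^\theta$, and Lemma 3(c,d) to both posteriors $p=p_t^\theta$ and $q=p_t^{\theta'}$.

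Suppose that $h(p_t^\theta,p_t^{\theta'})\le\ell^{-32}$ throughout $[0,T]$. We show that this event has negligible probability. By (6), it implies

$$\|\dot\delta\|\le4\ell^{-16}\quad\text{at typical times.} \tag{17}$$

*Linearization.* Write $f=\log(q/p)=\langle\delta,X-\mathbb E_pX\rangle+f_0$. Since $\mathbb E_pf\le0\le\mathbb E_qf$, we have $|f_0|\le\|\delta\|\|\dot\delta\|$. Lemma 3(d) then gives $\|f\|_{L^4(p+q)}\lesssim\ell^2\|\delta\|$.

Pointwise, $|q-p-fp|\le f^2(p+q)$. Integrate against $X-\mathbb E_pX$ and apply Cauchy–Schwarz in each direction to get

$$\|\dot\delta-\operatorname{Cov}_p(X)\delta\|\lesssim\ell^4\|\delta\|^2.$$

Hence (11) holds as long as $\|\delta\|\le\ell^{-15}$.

*Starting the growth.* Lemmas 1(a,c) and 3(a) give $v_{a_0}(0)\ge\Lambda^{-C}$ for an absolute $C$. The martingale $\pi_{a_0}$ has noise coefficient at most $1$ at typical times. For a larger absolute $C'$, w.o.p. we therefore have, on $[0,\Lambda^{-C'}]$,

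$$v_{a_0}(t)\ge\tfrac12\Lambda^{-C},\qquad\|\delta(t)-\delta(0)\|\le3\Lambda^{-C'}\|\delta(0)\|.$$

Now $\delta(0)=(\theta'-\theta)\zeta$ and $\zeta^\top\Sigma_t\zeta\ge(1-\gamma)^2v_{a_0}$. So (11) shows that $\|\delta\|$ grows by a factor of at least $1+\Lambda^{-O(1)}$ on this interval.

Put $x_i=\|\delta(iL)\|$. We have shown that $x_2\lesssim x_2-x_0$, and (17) gives $x_4\le\ell^{-15}$. The last assertion of Lemma 4 yields $x_4\ge4x_2$.

*Continuing the growth.* Call $i$ a *doubling index* if $x_{i+1}\ge2x_i$. One of $2$ and $3$ is a doubling index. At any doubling index $i\ge1$ with $(i+3)L\le T$, (17) gives

$$x_{i+3}\le20L\ell^{-16}\le\ell^{-15}. \tag{18}$$

Lemma 4 therefore applies with $s=(i-1)L$. It gives $x_{i+1}\lesssim\ell^{-1/120}x_{i+3}$, so $x_{i+3}\ge4x_{i+1}$. Hence $i+1$ or $i+2$ is again a doubling index.

We obtain $T/(2L)-O(1)$ doublings, starting from $x_0\ge2^{-T/(3L)}$. This contradicts (18).

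Thus w.o.p. the squared Hellinger distance reaches $\ell^{-32}$ by time $T$. It is a bounded submartingale by (5), so its expectation at time $T$ is at least $\frac12\ell^{-32}$. ∎

## Appendix C: Proof of Theorem 2

**Independent copies.** Concatenate $n_0=\ell^{33}$ independent instances of Section 3.1, all tilted by the same $\theta$. Write $w$ for the joint configuration and $X(w)$ for its encoding, whose squared norm is $K'=n_0K$.

The affinity $1-h$ is multiplicative. For $\theta,\theta'$ as in Proposition 1, the posteriors at time $T$ therefore satisfy

$$\mathbb E\big[1-\operatorname{TV}(p_T^\theta,p_T^{\theta'})\big]\le\big(1-\tfrac12\ell^{-32}\big)^{n_0}\le e^{-\ell/2}. \tag{19}$$

**Adding tags.** Put $S=\ell K'$, $N'=\lceil e^{SP}\rceil$, and $D=10SP\ell^2$. For each $w$ and each $j\le N'$, draw an independent normalized sign vector $c_{w,j}\in\mathbb R^D$. There are at most $e^{2SP}$ such vectors. By Hoeffding's inequality, w.o.p. all their pairwise inner products are at most $1/\ell$ in absolute value.

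The extended target is the law of

$$\big(X(w),\sqrt S\,c_{w,j}\big),$$

where $w$ has the tilted law and $j$ is independent and uniform.

Given $w$, the tag observation at time $t\le T$ has a Gaussian mixture law. Relative to pure noise, its density is an average of $N'$ independent random densities, each with squared $L^2$ norm $e^{St}$. Its expected total variation distance from the codebook average, which does not depend on $w$, is therefore at most

$$\sqrt{e^{ST}/N'}\le e^{-SP/3}.$$

It follows that observing the tag changes the posterior of $w$ by at most $2e^{-SP/3}$ in expected total variation. It changes the drift of the $X$ coordinates by at most $4\sqrt{K'}e^{-SP/3}$ in expected norm.

The untagged drift is $K'$-Lipschitz. By Grönwall's inequality, the tagged and untagged $X$ coordinates, driven by the same noise, have expected distance at time $T$ at most

$$4T\sqrt{K'}\,e^{K'T-SP/3}.$$

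This is negligible. So (19) holds, up to a negligible error, for the posteriors of $w$ in the extended model. These posteriors are the conditional laws of the two output configurations given the seed up to time $T$. The output configurations therefore differ w.o.p.

**Normalization.** Divide all atoms by $\rho=\sqrt{K'+S}$. By Brownian scaling, this preserves the same-seed coupling. Distinct atoms now lie on the unit sphere and have inner product at most $2/\ell$. The family has the form (3), with a unit tilt vector and parameter $\hat\theta=\rho\sqrt{n_0}\,\theta$.

The dimension is $4K'P/\gamma^2+D=P^2\ell^{O(1)}$. Given $d$, choose the largest $P$ for which this is at most $d$, and pad with zero coordinates. Then $\sqrt d/\operatorname{polylog}d\le P\le\sqrt d$.

Let $\hat\theta\sim\mathcal N(0,\sigma^2)$ with $\sigma=\exp(-\sqrt d/\log^Cd)$. For a sufficiently large absolute $C$ and all large $d$, the standard deviation of $\theta$ lies between $2^{-T/(4L)}$ and $e^{-2\Lambda}$. Two independent draws then satisfy the hypotheses of Proposition 1 w.o.p.

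By averaging, we can fix marks, edges and nearly orthogonal tags for which the two outputs coincide with negligible probability. For this model, (2) gives

$$\mathbb E\operatorname{tr}\Sigma^{\rm ep}=1-\mathbb E\big\langle X_{\mu_{\hat\theta}},X_{\mu_{\hat\theta'}}\big\rangle\ge1-\frac3\ell\ge1-\frac1{\log d}.$$

For a larger value of $\sigma$, shorten the tilt vector by the corresponding factor. This leaves the random target unchanged in law. ∎
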